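\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Eo}{\mathcal{E}^{\mathrm{open}}}
\newcommand{\Es}{\mathcal{E}^{\mathrm{secret}}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The Value of an Open Ballot in Sequential Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of $n$ members with a common interest votes on a resolution. Their signals are conditionally i.i.d., with bounded, atomless log-likelihood ratios. Seeing earlier votes is known not to improve the exponential rate $C$ at which the probability of error falls. We show that it can still reduce that probability by an unbounded factor. The best secret ballot errs with probability of order $n^{-1/2}e^{-nC}$. If the rate-optimal threshold is unique and regular (a positive, smooth density and a strict second-order condition), the best open ballot errs with probability of exact order $n^{-\alpha}e^{-nC}$. The exponent $\alpha$ is explicit, always exceeds $1/2$, and can be arbitrarily large. Unless the optimal vote is equally accurate in both states, majority rule attains this order in the equilibrium selected by Ban and Koren. In their symmetric model, whenever voting one's signal is not rate-optimal, open majority voting beats every secret ballot by a factor of order at least $n$. With just two optimal thresholds, both regular, its error has exact order $n^{-3\alpha}e^{-nC}$.
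\end{abstract}

\section{Introduction}

A large family has been to see a house, and must decide whether to buy it. All want to buy if the house is sound, and to walk away if it is not. Each has formed an independent impression, strong for some and faint for others, and each gets one vote, ``aye'' or ``nay''. They can write their votes on slips of paper, or go around the table and call them out. Which procedure makes fewer mistakes, and by how much?

The literature gives the family little reason to go around the table. A rational voter already conditions on being pivotal, so hearing the earlier votes need not change anything \cite{DP}. As the family grows, the probability of a mistake falls at the same exponential rate $C$ under the best procedure of either kind \cite{Hayashi,Tay}. Ban and Koren \cite{BK}, whose voters privately know the quality of their signals, add a warning: early players rely on later ones for protection, and may {\em delegate} the decision to them altogether. Their analysis centers on unanimity, and stops at equilibrium conditions for other quotas.

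We show that going around the table can be better by any power of $n$. Our voters have a common interest and conditionally i.i.d.\ signals of bounded, atomless strength. By ``equilibrium'' we mean the one selected in \cite{BK}, which in voting turns out to be the best one. The benchmark is the best secret ballot, under any rule for counting it, whose error has order $n^{-1/2}e^{-nC}$. The comparison turns on the {\em optimal thresholds}, those that attain the rate $C$. Such a threshold is {\em regular} if signals have a smooth positive density there and the second-order condition is strict.

\begin{itemize}
\item If the optimal threshold is unique and regular, the best open ballot has error of order $n^{-\alpha}e^{-nC}$. We give a formula for $\alpha$, and show that its range is exactly $(\frac12,\infty)$. Unless the optimal vote is equally accurate in both states, this is also the order of the equilibrium error under simple majority, and under an explicit interval of other quotas.
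\item In the symmetric model of \cite{BK}, suppose that voting one's signal is not optimal, as can happen when many voters are nearly ignorant. Then open majority voting beats every secret ballot by a factor of order at least $n$. If there are just two optimal thresholds and they are regular, its error has order $n^{-3\alpha}e^{-nC}$, and no open ballot does better by more than a constant factor.
\item In the same model, if voting one's signal is uniquely optimal and regular, one explicit inequality decides whether the advantage of open majority voting is bounded or grows as a power of $n$.
\end{itemize}

The source of the gain is a small amount of conformism. Most of a large committee's mistakes occur when the evidence ends close to a toss-up. Suppose that the public log-likelihood is $\ell$ with $t$ voters to go, and the next voter leans towards the public belief by an amount proportional to $\ell/t$. She loses a little information, but she also pushes the evidence away from a toss-up, and for a small lean the second effect is the larger. The committee gains a constant factor each time $t$ is halved, and these factors multiply to a power of $n$.

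\subsection{Related Work}

Dekel and Piccione \cite{DP} showed that informative symmetric equilibria of a simultaneous election remain equilibria when it is held sequentially, and gave several cases where sequential voting aggregates information no better. Rhim and Goyal \cite{RG} argued that a team of identical agents, using ordinary threshold rules under a quota, loses nothing by keeping ballots secret. Our results show that this conclusion fails when strategies are unrestricted. Ali and Kartik \cite{AK} constructed voting equilibria with herding, and Alpern and Chen \cite{AC} compared the two procedures for three honest jurors of unequal ability. That an optimal profile is an equilibrium when interests are common is McLennan's observation \cite{McLennan}.

In decentralized detection, Tsitsiklis \cite{Tsitsiklis} showed that a common threshold attains the best rate of a secret ballot. The factor $n^{-1/2}$ is of the classical Bahadur--Rao type \cite{BR}. Tay \cite{Tay}, and Hayashi \cite{Hayashi} for adaptively chosen experiments, showed that feedback does not improve the rate. Those results leave subexponential factors undetermined. To our knowledge, the exact order of the error with feedback, and the exponents $\alpha$ and $3\alpha$, are new.

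Some of our methods have relatives elsewhere. Control of the {\em variance} of a walk produces anomalous exponents \cite{AZ}, and improves second-order coding rates with feedback \cite{WSA}. Here it is the drift that is controlled, at a quadratic cost. The tripling of the exponent has the same origin as the factor $3/2$ for branching Brownian motion, and our use of comparison functions built on the half-line heat kernel follows the spirit of \cite{HNRR}.

Section \ref{model} sets out the model, and Section \ref{analysis} develops the tools. Section \ref{results} contains the main theorems and examples, and Section \ref{discussion} concludes. The longer proofs are in the Appendix.

\section{Model}\label{model}

The state of the world is $\omega=1$ (the resolution is good) or $\omega=0$ (it is bad), with a fixed prior log-likelihood $\ell_0$. We write $P_\omega$ and $\E_\omega$ for probability and expectation given $\omega$.

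Each of $n$ voters privately observes a signal. Her {\em type} $y$ is its log-likelihood ratio. Given $\omega$, types are i.i.d.\ with an atomless distribution $F_\omega$ on $[-b,b]$, so that $dF_1=e^y\,dF_0$.

The model is {\em symmetric} if $y$ has the same law under $P_1$ as $-y$ under $P_0$. This is the information structure of \cite{BK}: the sign of $y$ is a binary signal, whose privately known {\em quality} $e^{|y|}/(1+e^{|y|})$ lies in some range $[R,Q]\subset[\frac12,1)$. A {\em sincere} voter votes the sign of $y$.

Voters $1,\dots,n$ in turn cast public votes $a_i=+1$ (aye) or $a_i=-1$ (nay). The resolution passes if it gets at least $B$ ayes, where $1\le B\le n$. {\em Simple majority} means odd $n$ and $B=(n+1)/2$. Every voter gets $2\omega-1$ if the resolution passes, and $0$ otherwise. An {\em error} is passing a bad resolution or rejecting a good one, so expected utility is $\Pr[\omega=1]-\Pr[\text{error}]$.

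The payoff-relevant state comprises
\begin{itemize}
\item $\ell$: the public log-likelihood of $\omega$.
\item $t$: the number of voters yet to vote.
\item $c$: the {\em tally}, equal to $n+1-2B$ plus the sum of the votes so far. Note that $c+t$ is odd, and that the resolution passes iff the final tally is positive.
\end{itemize}

We use the solution concept of \cite{BK}. A voter's strategy is {\em playable} if no type wishes to deviate from it when later voters draw their inferences from it. In every state, the voter uses a playable strategy with the highest expected utility before her type is known. The probability of error in this equilibrium is marked $\Err_{n,B}$.

There are two benchmarks. $\Eo_n$ is the least probability of error over all strategies for $n$ sequential public votes, and all rules mapping these votes to a verdict. $\Es_n$ is defined likewise, except that no voter observes another's vote.

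We write $u_n\asymp v_n$ if $u_n/v_n$ lies between two positive constants for all large $n$. Constants may depend on the type distribution and the prior, but not on $n$ or $B$.

\section{Analysis}\label{analysis}

\subsection{Preliminaries}

A threshold $z\in[-b,b]$ turns a type into a bit: $\xi=+1$ if $y>z$, and $\xi=-1$ otherwise. Let $p_\omega:=P_\omega(\xi=+1)$. The log-likelihood ratio of the bit is a random variable $X\in[-b,b]$, whose values are marked $X^+$ and $X^-$. Define
\[
\Lambda(z,s):=\log\E_0e^{sX}=\log\big[p_1^sp_0^{1-s}+(1-p_1)^s(1-p_0)^{1-s}\big],\qquad C:=-\min_{z,s}\Lambda(z,s),
\]
where an outcome of probability zero contributes nothing. The function $\Lambda$ is continuous, is convex in $s$, and vanishes at $s=0$ and $s=1$. So $C>0$, and each minimizer $(z^*,s^*)$, called an {\em optimal pair}, has $0<s^*<1$.

An optimal pair defines a tilted law $P^*(\xi):=P_0(\xi)e^{s^*X+C}$. Under it $X$ has mean zero and variance $\sigma^2:=\Lambda_{ss}>0$. The {\em imbalance} of the pair is
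\begin{equation}\label{imbalance}
d:=|\E^*\xi|=\frac{|X^++X^-|}{X^+-X^-}.
\end{equation}
The pair is {\em regular} if $F_0$ has a positive, twice continuously differentiable density $f$ near $z^*$, and the Hessian of $\Lambda$ at the pair is positive definite. We then define
\begin{equation}\label{alpha}
h:=\Lambda_{ss}-\frac{\Lambda_{zs}^2}{\Lambda_{zz}},\qquad
\alpha:=\frac{\sigma^2}{2h}=\frac12\cdot\frac{\Lambda_{zz}\Lambda_{ss}}{\Lambda_{zz}\Lambda_{ss}-\Lambda_{zs}^2}.
\end{equation}
In the symmetric model, the mirror image $(-z^*,1-s^*)$ is also optimal, with the same $d$ and $\alpha$.

\begin{lemma}\label{balance}
If an optimal pair has $d=0$ or $s^*=\frac12$, then $p_0+p_1=1$, i.e., its bit is equally accurate in both states. In the symmetric model, this bit is almost surely the sincere vote.
\end{lemma}

\begin{proof}
If $d=0$, then $X^+=-X^-$. If $s^*=\frac12$, then $\E^*X=0$ and $\E^*\sinh(X/2)=0$, the latter because $\E_0e^X=1$. As $\sinh(u)/u$ is strictly increasing for $u>0$, again $X^+=-X^-$. This equation gives $p_0+p_1=1$. In the symmetric model $p_0+p_1=1$ at $z=0$, and moving the threshold across a set of positive probability changes the sum.
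\end{proof}

\subsection{The Equilibrium Strategy}

The {\em loss} of a strategy profile from a given state is $P_0(\text{pass})+e^\ell P_1(\text{reject})$, which is $1+e^\ell$ times its probability of error. Let $V_t(\ell,c)$ be the infimum of the loss over all profiles. Then $V_0(\ell,c)$ is $1$ for $c>0$, and $e^\ell$ for $c<0$.

\begin{proposition}[Equilibrium Characterization]\label{equilibrium}
An equilibrium exists, and every equilibrium has loss $V_t(\ell,c)$ from every state. Moreover,
\begin{equation}\label{bellman}
V_{t+1}(\ell,c)=\min_{z,\ o=\pm1}\E_0V_t(\ell+X,\,c+o\xi).
\end{equation}
\end{proposition}

\begin{proof}
Fix the later voters' strategies. The current voter's best response compares two affine functions of $e^y$, so it has the form $a=o\xi$ for some threshold. Optimizing the continuation after each vote gives \eqref{bellman}. The minimum is attained, because $\log V_t$ is $1$-Lipschitz in $\ell$ and $p_0,p_1$ are continuous in $z$.

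Suppose, by induction, that later voters play optimally from every state. Let the current voter use a minimizer of \eqref{bellman}, with any belief after a vote of probability zero. If a positive measure of types preferred to deviate, their deviation would give a profile with loss below $V_{t+1}(\ell,c)$. So, after a change on a null set, the minimizer is playable. No strategy has a smaller loss, and hence the best playable strategies attain $V_{t+1}(\ell,c)$.
\end{proof}

Only the orientation $o=+1$ is considered in \cite[Section 5]{BK}. The inequality that yields it reverses when a nay makes a good resolution likelier to pass than an aye does, so both orientations must be allowed.

The same argument applies to the best open ballot. Its loss $V_t(\ell)$ satisfies
\begin{equation}\label{bellman-open}
V_0(\ell)=\min(1,e^\ell),\qquad V_{t+1}(\ell)=\min_z\E_0V_t(\ell+X).
\end{equation}

\subsection{The Secret Ballot}

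\begin{proposition}[Secret Ballot]\label{secret}
$\Es_n\asymp n^{-1/2}e^{-nC}$.
\end{proposition}

\begin{proof}
Let $S$ be the sum of the log-likelihood ratios of the $n$ independent votes. The best verdict has loss $\E_0\min(1,e^{\ell_0+S})$. Choose $s\in(0,1)$ to minimize $\E_0e^{sS}$, and tilt $P_0$ by $e^{sS}$. Under the tilted law $P'$ the votes are independent, $S$ has mean zero, and the loss equals
\[
e^{s\ell_0}\cdot\E_0e^{sS}\cdot\E'\min\big(e^{-s(\ell_0+S)},e^{(1-s)(\ell_0+S)}\big).
\]
If all use an optimal threshold, the middle factor is $e^{-nC}$. The last factor is then $O(n^{-1/2})$, since $S$ is an affine image of a binomial variable.

Now take any strategies. The function $e^\Lambda$ is concave in $(p_0,p_1)$, and by the Neyman--Pearson lemma the feasible pairs form the convex hull of those of oriented thresholds. So the middle factor is at least $e^{-nC}$. Let $v^2\le nb^2$ be the variance of $S$ under $P'$. If $v<10b$, Chebyshev's inequality gives $P'(|S|\le20b)\ge\frac34$. Otherwise, the Berry--Esseen theorem puts the c.d.f.\ of $S/v$ within $2b/v$ of the standard normal one, so $P'(|S|\le20b)\ge9b/v-4b/v\ge5/\sqrt n$.
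\end{proof}

\subsection{The Exponent}

\begin{proposition}[Range of $\alpha$]\label{range}
Every regular optimal pair has $\Lambda_{zs}<0$, and hence $\alpha>\frac12$. Conversely, every number in $(\frac12,\infty)$ is the exponent of a type distribution whose only optimal pair is regular. That distribution can be chosen to have $d>0$, or to be symmetric with any given mean quality in $(\frac12,1)$.
\end{proposition}

\begin{proof}
See Appendix \ref{app-range}.
\end{proof}

\subsection{The Effect of One Vote}

Fix an optimal pair, and write a loss as $\exp(s^*\ell-tC+\phi_t(\ell))$. If $\phi_t$ has slope $\mu$ and second derivative $-\kappa$, one more vote changes it by
\[
\Gamma(z,\mu,\kappa):=C+\log\E_0\exp\big((s^*+\mu)X-\tfrac12\kappa X^2\big).
\]

\begin{lemma}\label{onestep}
Let $(z^*,s^*)$ be regular, and put $z(\mu):=z^*-\mu\Lambda_{zs}/\Lambda_{zz}$. Let $J\subset[-1,1]$ be a closed interval around $0$ such that no other optimal pair has $s-s^*\in J$. There are $K_0,\gamma_0>0$ such that, for all $\kappa\in[0,1]$,
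\begin{align}
\Gamma(z(\mu),\mu,\kappa)&\le\tfrac12h\mu^2-\tfrac12\sigma^2\kappa+K_0(|\mu|^3+\kappa^{3/2})&&\text{for all small }|\mu|,\label{one-up}\\
\Gamma(z,\mu,\kappa)&\ge\tfrac12h\mu^2-\tfrac12\sigma^2\kappa-K_0(|\mu|^3+\kappa^{3/2})&&\text{for all }z\text{ and }\mu\in J,\label{one-low}\\
\Gamma(z,\mu,\kappa)&\ge\gamma_0\mu^2-\tfrac12b^2\kappa&&\text{for all }z\text{ and }\mu\in J.\label{one-crude}
\end{align}
\end{lemma}

\begin{proof}
At $(z^*,0,0)$, the function $\Gamma$ and its derivatives in $z$ and $\mu$ vanish, and $\Gamma_\kappa=-\sigma^2/2$. Expand, complete the square, and use $\kappa|u|\le|u|^3+\kappa^{3/2}$ on the mixed terms. This gives
\[
\Gamma=\tfrac12\Lambda_{zz}(z-z(\mu))^2+\tfrac12h\mu^2-\tfrac12\sigma^2\kappa+O\big(|z-z(\mu)|^3+|\mu|^3+\kappa^{3/2}\big),
\]
which proves \eqref{one-up} and \eqref{one-low} near $(z^*,0,0)$. If $\mu$ and $\kappa$ are small but $z$ is not near $z^*$, then $\Gamma$ exceeds a positive constant, by compactness. If $\mu$ or $\kappa$ is not small, it suffices to enlarge $K_0$, as $\Gamma$ is bounded.

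Finally, $\min_z\Gamma(z,\mu,0)$ is continuous, positive on $J\setminus\{0\}$, and at least $h\mu^2/4$ near $0$. Together with $|X|\le b$, this gives \eqref{one-crude}.
\end{proof}

As a guide to the proofs, the lemma suggests the equation $\partial_t\phi=\frac12h(\phi')^2+\frac12\sigma^2\phi''$. The Cole--Hopf substitution $e^\phi=U^{2\alpha}$ turns it into the heat equation for $U$. At a fixed point, the heat kernel decays as $t^{-1/2}$ on the line, and as $t^{-3/2}$ on a half-line with an absorbing end. This is where $\alpha$ and $3\alpha$ come from.

\subsection{Keeping the Vote Open}

Under a quota, the tally may settle the verdict before the evidence does. The following elementary bookkeeping device avoids this.

\begin{lemma}\label{relabel}
Let $c+t$ and $c'+t$ be odd, and suppose that $c=c'$ or $|c|<\min(|c'|,t)$. Starting from tally $c$, the $t$ remaining voters, each holding a private bit $\xi_i$, can make the resolution pass exactly when $c'+\sum_i\xi_i>0$.
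\end{lemma}

\begin{proof}
We use induction on $t$. If $c=c'$, all vote their bits. Otherwise, by symmetry and parity, assume $c'\ge|c|+2$. If $c'>t$, all vote aye, which succeeds since $|c|<t$. If $c'<t$, then $|c|\le t-3$. The next voter votes $\xi$ if $c>0$, and $-\xi$ if $c\le0$. This reveals $\xi$, and we replace $c'$ by $c'+\xi$. If $c\ne0$, then $|c|$ also changes by $\xi$. If $c=0$, the new pair is $(-1,c'+1)$ or $(1,c'-1)$. In every case the hypothesis holds with $t-1$ voters.
\end{proof}

\section{Solution Properties}\label{results}

Given an optimal pair with $d>0$, fix any $\beta\in(0,d)$, on which constants may depend. A quota is {\em moderate} if $|n+1-2B|\le\beta n$. Simple majority is always moderate.

\subsection{One Optimal Threshold}

\begin{theorem}[One Threshold]\label{one}
Suppose that there is a single optimal pair, and that it is regular. Then
\[
\Eo_n\asymp n^{-\alpha}e^{-nC}.
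\]
If also $d>0$, then $\Err_{n,B}\asymp n^{-\alpha}e^{-nC}$, uniformly over moderate quotas.
\end{theorem}

\begin{proof}
See Appendix \ref{app-main}.
\end{proof}

By Propositions \ref{secret} and \ref{range}, the best secret ballot is then worse by a factor of order $n^{\alpha-1/2}$, which tends to infinity. While $|\ell|$ is small relative to $t$, the profile built in the proof uses a threshold of about $z^*-\frac{|\Lambda_{zs}|}{h\Lambda_{zz}}\cdot\frac\ell t$. A myopic voter would use $-\ell$.

\subsection{Two Optimal Thresholds}

In the symmetric model, optimal thresholds other than the sincere one come in mirror pairs. A secret ballot must choose its thresholds in advance. An open ballot can switch between the two according to the sign of $\ell$.

\begin{theorem}[Two Thresholds]\label{two}
In the symmetric model, suppose that the sincere pair $(0,\frac12)$ is not optimal. Then every optimal pair has $d>0$, and uniformly over moderate quotas:
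\begin{enumerate}
\item $\Err_{n,B}=O(n^{-3/2}e^{-nC})$.
\item If there are exactly two optimal pairs, and they are regular, then $\Err_{n,B}\asymp\Eo_n\asymp n^{-3\alpha}e^{-nC}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app-main}.
\end{proof}

\subsection{When Sincere Voting Is Optimal}

The sincere pair has $d=0$, so voters cannot steer the tally by their choice of orientation alone. Let $\bar q$ be the mean quality and, if the sincere pair is regular, put
\[
w:=\log\frac{\bar q}{1-\bar q},\qquad
\eta:=1-\frac{\tanh(w/2)}{w/2}\in(0,1),\qquad
r:=\frac1{\Lambda_{zz}}\Big(\frac{f(0)}{2\bar q(1-\bar q)}\Big)^2.
\]

\begin{theorem}[Sincere Threshold]\label{sincere}
In the symmetric model:
\begin{enumerate}
\item Suppose that $(0,\frac12)$ is the only optimal pair, that it is regular, and that $r\eta\le1$. Then $\min_B\Err_{n,B}\asymp\Es_n$, and simple majority attains this order.
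\item Under the same assumptions but with $r\eta>1$, simple majority has error $O(n^{-\alpha'}e^{-nC})$, where $\alpha':=\alpha-\frac1{2(r-1)}>\frac12$.
\item If $R>\frac12$ and every optimal threshold yields the sincere vote, then $\Eo_n\asymp\Es_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app-sincere}.
\end{proof}

The proof shows that $2\alpha=1/(1-r\eta^2)$, so that $r\eta>1$ iff $2\alpha>1/(1-\eta)$. By Proposition \ref{range}, both of the first two cases occur.

\subsection{Delegation}

Under unanimity, all but the last few voters may delegate \cite{BK}. The exact orders above exclude this for moderate quotas.

\begin{corollary}[Bounded Delegation]
Under the assumptions of Theorem \ref{one} with $d>0$, or of Theorem \ref{two}(2), let the quota be moderate. If the first $k$ voters ignore their types in equilibrium, then $k=O(1)$.
\end{corollary}

\begin{proof}
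We have $\Err_{n,B}\ge\Eo_{n-k}$, and $\Eo_m>0$ for every $m$. The theorems then give $e^{kC}=O(1)$.
\end{proof}

\subsection{Examples: Weak Signals}

Let a voter's posterior under an even prior be $(1+\eps Y)/2$, where $Y$ is bounded with mean zero. For a threshold $u$ on $Y$, put $\hat Y:=\E[Y\mid\xi]$. Then $e^\Lambda=\E[(1+\eps\hat Y)^s(1-\eps\hat Y)^{1-s}]$, so as $\eps\to0$,
\[
\frac{1-e^\Lambda}{\eps^2}\to2s(1-s)D(u),\qquad D(u):=\frac{\E[Y;\,Y>u]^2}{\Pr[Y>u]\Pr[Y\le u]}.
\]
The convergence is uniform for $s\in[0,1]$. It holds with two derivatives near any point where $Y$ has a smooth positive density. Hence, for small $\eps$, a unique nondegenerate maximum of $D$ gives a unique and regular optimal pair. The same holds for a mirror pair of maxima when $Y$ is symmetric.

\begin{enumerate}
\item Let $Y+\frac23$ have density $2v$ on $[0,1]$. At $v=u+\frac23$ we get $D=\frac{4v^2(1-v)}{9(1+v)}$. Its logarithm has a negative second derivative, and its maximum is at $v=(\sqrt5-1)/2$. Theorem \ref{one} applies with $d\to\sqrt5-2$, and covers all quotas from $39\%$ to $61\%$.

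\item Let $Y$ be uniform on $[-1,1]$ or on $[-\tau,\tau]$, with equal probabilities. For small $\tau$, half the voters are nearly ignorant. For $|u|\le\tau$ we have $D\le\frac1{12}+O(\tau)$. For $u>\tau$ we have $D=\frac{(1-u)(1+u)^2}{4(3+u)}$, whose logarithm has a negative second derivative. Its maximum is at $u=\sqrt5-2$, and exceeds $\frac1{12}$. So Theorem \ref{two}(2) applies when $\tau$, and then $\eps$, are small.

\item Let $Y$ be uniform on $[-1,1]$, so that qualities are uniform on $[\frac12,Q]$ with $Q$ near $\frac12$. Then $D=(1-u^2)/4$, $r\sim4/\eps^2$ and $\eta\sim\eps^2/12$. By Theorem \ref{sincere}(1), no quota gains more than a constant factor over the secret ballot. By Theorem \ref{one}, the best open ballot still gains a power of $n$.
\end{enumerate}

\section{Discussion}\label{discussion}

\subsection{Conclusions}

Open and secret ballots share an exponential rate, but under the conditions of Theorems \ref{one} and \ref{two} the ratio of their errors tends to zero. How fast depends on the signals. In the first example $\alpha\to\frac12$ as $\eps\to0$, so the gain is slow. In the second it is faster than $1/n$, and by Proposition \ref{range} it can be any power.

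These results concern the equilibrium selected in \cite{BK}. Other perfect Bayesian equilibria, such as those with herding, can be much worse. The results also do not carry over to fundraising. There a contributor who declines has no stake, and an up-cascade stops learning at a bounded likelihood.

\subsection{The Role of the Marginal Voter}

If all signals had the same quality, a secret ballot could reveal everything the voters know, and nothing could be gained. The gain requires private information that does not fit into one vote. Theorems \ref{one} and \ref{sincere}(3) sharpen this. When sincere voting is uniquely optimal and regular, the open ballot's advantage is unbounded, and comes from nearly ignorant voters, whose votes can be shifted at almost no cost. When it is uniquely optimal and ignorance is bounded, $R>\frac12$, the advantage is bounded too.

\subsection{Future Work}

In Theorem \ref{sincere}(2) we only place the error between the orders $n^{-\alpha}e^{-nC}$ and $n^{-\alpha'}e^{-nC}$. When $d>0$, we have not treated quotas outside the moderate range. Nor have we found the exact order when the Hessian is singular, where we expect the gain to outgrow every power of $n$. Our constructions for quotas use both orientations, and it would be useful to know how much survives if an aye must always mean good news.

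\appendix

\section{Proof of Proposition \ref{range}}\label{app-range}

Raising $z$ moves mass from $\xi=+1$ to $\xi=-1$, at rate $f(z)$ under $P_0$ and $e^zf(z)$ under $P_1$. Differentiating gives
\begin{equation}\label{deriv}
\partial_ze^\Lambda=-f(z)\,s(1-s)\int_{e^{X^-}}^{e^{X^+}}(v-e^z)\,v^{s-2}\,dv.
\end{equation}
The integral vanishes at a regular optimal pair. Its derivative in $s$ there is therefore $\int(v-e^z)(\log v-z)v^{s-2}\,dv>0$. So $\Lambda_{zs}<0$.

For the converse, we prescribe the curve traced by $(p_0,p_1)$ as the threshold varies. Take any strictly concave curve from $(0,0)$ to $(1,1)$ whose slopes are bounded away from $0$ and $\infty$. It comes from an atomless bounded type distribution: under $P_0$, let the type be the logarithm of the slope at a uniformly random abscissa.

Fix a point $p^*$ with $0<p_0<p_1<1$. Let $s^*$ minimize $\Lambda$ at $p^*$, and let $z^*\in(X^-,X^+)$ make the integral in \eqref{deriv} vanish. Draw a parabola with vertex $p^*$, slope $e^{z^*}$ and curvature $k$ there, bending towards the diagonal. Along it, $\Lambda$ is stationary at $(p^*,s^*)$. We may use arc length in place of $z$, as this does not affect \eqref{alpha}.

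Then $\Lambda_{ss}>0$ and $\Lambda_{zs}\ne0$ do not depend on $k$. The derivative $\Lambda_{zz}$ is affine and strictly increasing in $k$, because $\partial e^\Lambda/\partial p_1<0$. It is at most $0$ at $k=0$, because $e^\Lambda$ is concave in $(p_0,p_1)$. So some $k>0$ makes the Hessian positive definite, with any prescribed $\alpha>\frac12$.

Keep an arc so short that $p^*$ is the only minimizer of $\min_{s\in[0,1]}e^\Lambda$ on it. Join its ends by chords to $(0,0)$ and $(1,1)$. For a short arc the result is concave, since $X^-<z^*<X^+$. The function $\min_{s\in[0,1]}e^\Lambda$ is concave and equals $1$ at both corners, so on the chords it is strictly larger than at $p^*$. This remains true when we bend the chords slightly to make the curve strictly concave.

If $p_0+p_1\ne1$ at $p^*$, then $d>0$ by Lemma \ref{balance}. If $p^*=(1-\bar q,\bar q)$, the construction can be made symmetric, with mean quality $\bar q$. \qed

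\section{Proof of Theorems \ref{one} and \ref{two}}\label{app-main}

We treat two cases together.
\begin{itemize}
\item {\em Case I} is Theorem \ref{one}. Put $\nu:=\alpha$, $J:=[-1,1]$ and $x:=\ell$.
\item {\em Case II} is Theorem \ref{two}(2). By Lemma \ref{balance}, optimal pairs have $d>0$ and $s^*\ne\frac12$. Take the one with $\delta:=\frac12-s^*>0$, and put $\nu:=3\alpha$ and $J:=[-1,\frac74\delta]$. We work on $\ell\ge0$, and $x$ is a translate of $\ell$. By symmetry, $V_t(-\ell)=e^{-\ell}V_t(\ell)$.
\end{itemize}

In Case II define, for large $x$,
\[
\rho_\pm(x):=2\alpha\log x\pm x^{-1/2},\qquad
\Rem:=\frac{|\mu|}t+t^{-3/2}+\frac{|\mu|}{x^2}+x^{-3}+\frac{x^{-1/2}}t.
\]
In Case I, all functions named $\rho$ are zero, and every term with a negative power of $x$ is dropped. Since $2h\alpha=\sigma^2$, direct computation gives
\begin{equation}\label{identity}
\frac h2(\rho_\pm')^2-\frac xt\rho_\pm'-\frac{\sigma^2}2\Big(\frac1{ht}-\rho_\pm''\Big)=-\frac\nu t\mp\frac{\sigma^2}8x^{-5/2}+O(\Rem).
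\end{equation}
By Young's inequality, for every $\zeta>0$ and all sufficiently large $x$ (all $x$, in Case I),
\begin{equation}\label{young}
\Rem\le\zeta\big(|\mu|^3+x^{-5/2}\big)+O_\zeta(t^{-5/4}).
\end{equation}
We also use $t^{-1/4}-(t+1)^{-1/4}\ge\frac18t^{-5/4}$ for $t\ge2$.

\subsection{The Lower Bound}

As $\Err_{n,B}\ge\Eo_n$, it suffices to bound the solution of \eqref{bellman-open}. We choose large constants in the order $K,x_0,A,t_0$.

\paragraph{Step 1: A single inequality for all slopes.} Let
\[
H(\lambda):=\frac{h\lambda^2}{2(1+K|\lambda|)},\qquad\text{so that}\qquad H''(\lambda)=\frac h{(1+K|\lambda|)^3}.
\]
Put $\gamma_1:=\min(1,\gamma_0/4)$. We claim that, for large $K$, all $z$, all $\mu\in J$ and all $\kappa\in[0,1]$,
\begin{equation}\label{global}
\Gamma(z,\mu,\kappa)\ge H(\mu)+\gamma_1|\mu|^3-\tfrac12\sigma^2\kappa-O(\kappa^{3/2}).
\end{equation}
Let $\mu_1:=h/(4K_0+4)$ and $K\ge1/\mu_1$. For $|\mu|\le\mu_1$ we have $\frac12h\mu^2-H(\mu)\ge(K_0+1)|\mu|^3$, so \eqref{one-low} suffices. For $|\mu|>\mu_1$ and large $K$ we have $H(\mu)\le\gamma_0\mu^2/4$. Then \eqref{one-crude} leaves a surplus of $\gamma_0\mu_1^2/2$, which absorbs $b^2\kappa/2$ up to $O(\kappa^{3/2})$.

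\paragraph{Step 2: The comparison function.} Let
\[
g_t(x):=\min_{|\lambda|\le1}\{\lambda x+tH(\lambda)\},
\]
and let $\lambda=g_t'(x)$ be the minimizer. Then $g_{t+1}(x)\le g_t(x)+H(\lambda)$. Almost everywhere, $-g_t''$ equals $1/(tH''(\lambda))$ or $0$. In particular $g_t'$ is $O(1/t)$-Lipschitz, so
\[
-g_t''\le\frac1{ht}+O\Big(\frac{|\lambda|}t+\frac1{t^2}\Big)\quad\text{on }[x-b,x+b].
\]
For $x>0$, the first-order condition gives $\lambda\le0$ and $H'(\lambda)\ge-x/t$.

In Case II, let $\rho:=\rho_-$ on $[x_0,\infty)$. Extend it to the left with a continuous derivative and $\rho''=-x_0^{-3}$. Let $x_1$ be the point where $\rho'=\frac32\delta$, and put $x:=x_1+\ell$. In both cases define
\[
\phi_t(x):=g_t(x)+\rho(x)-\nu\log t+At^{-1/4}.
\]

\paragraph{Step 3: One vote.} We claim that for $t\ge t_0$, all $z$, and all $x$ (all $x\ge x_1$, in Case II),
\begin{equation}\label{sub}
C+\log\E_0e^{s^*X+\phi_t(x+X)}\ge\phi_{t+1}(x).
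\end{equation}
Let $\mu:=\lambda+\rho'(x)$, which lies in $J$. If $\kappa$ bounds $-\phi_t''$ from above on $[x-b,x+b]$, the left-hand side is at least $\phi_t(x)+\Gamma(z,\mu,\kappa)$. On the other hand,
\begin{equation}\label{increment}
\phi_{t+1}(x)-\phi_t(x)\le H(\lambda)-\frac\nu t+O(t^{-2})-\frac A8t^{-5/4}.
\end{equation}

First take Case I, or Case II with $x\ge x_0-b$. In this paragraph the implied constants do not depend on $x_0$, $A$ or $t_0$. We have $\rho'=\rho_-'+O(x^{-2})$ and $|\lambda|\le|\mu|+O(1/x)$. We can take $\kappa=\frac1{ht}-\rho_-''(x)+O(\Rem)$, with $\kappa^{3/2}=O(\Rem)$. As $H''(v)\ge h-O(|v|)$ and $\rho'\ge0$, Taylor's theorem gives
\[
H(\mu)\ge H(\lambda)-\frac xt\rho_-'+\frac h2(\rho_-')^2-O(\Rem).
\]
With \eqref{global} and \eqref{identity}, this yields
\[
\Gamma\ge H(\lambda)-\frac\nu t+\gamma_1|\mu|^3+\frac{\sigma^2}8x^{-5/2}-O(\Rem).
\]
By \eqref{young}, this is at least the right-hand side of \eqref{increment} when $x_0$ and $A$ are large.

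There remains Case II with $x_1\le x<x_0-b$. On this bounded interval $\lambda\to0$ uniformly as $t\to\infty$. So $\mu\ge2\alpha/x_0-o(1)$, and we can take $\kappa=x_0^{-3}+o(1)$. For large $x_0$, \eqref{one-crude} bounds $\Gamma$ below by a positive constant minus $o(1)$, while the right-hand side of \eqref{increment} is $o(1)$. This proves \eqref{sub}.

\paragraph{Step 4: Induction.} We show that, for some constant $A'$ and all $t\ge t_0$,
\begin{equation}\label{induct}
\log V_t(\ell)\ge s^*\ell-tC+\phi_t(x)-A',
\end{equation}
for all $\ell$ in Case I, and all $\ell\ge0$ in Case II. It holds at $t_0$, because $\log V_{t_0}(\ell)\ge\min(0,\ell)-bt_0$ while $\phi_{t_0}(x)\le-|\ell|+O(\log(2+|\ell|))$.

Assume it at $t$. In Case II, $\phi_t'\ge\delta$ on $[x_1-b,x_1+b]$, so $\phi_t(x_1+u)-\phi_t(x_1-u)\ge(1-2s^*)u$ for $0\le u\le b$. As $V_t(-u)=e^{-u}V_t(u)$, this extends \eqref{induct} to $\ell\ge-b$. In both cases, \eqref{bellman-open} and \eqref{sub} now give \eqref{induct} at $t+1$.

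For fixed $x$ we have $\phi_n(x)=-\nu\log n+O(1)$, which proves the lower bounds.

\subsection{The Upper Bound}\label{app-upper}

By Proposition \ref{equilibrium}, it suffices to construct a profile with the stated error. Fix $\beta<\beta_1<\beta_2<d$. We choose $\eps$ small, and then $x_0,A,t_0$ large, in this order.

\paragraph{Step 1: The comparison function.} Now let $K:=K_0+1$, and
\begin{gather*}
H(\lambda):=\tfrac12h\lambda^2+K|\lambda|^3,\qquad g_t(x):=\min_{\lambda\in\mathbb R}\{\lambda x+tH(\lambda)\},\\
\phi_t(x):=g_t(x)+\rho_+(x)-\nu\log t-At^{-1/4},\qquad W_t(\ell):=e^{s^*\ell-tC+\phi_t(x)}.
\end{gather*}
In Case II this defines $W_t$ for $\ell\ge0$, with $x:=x_0+|\ell|$. For $\ell<0$ we put $W_t(\ell):=e^\ell W_t(-\ell)$, and voters use the mirror image of what is prescribed at $-\ell$. Mirroring exchanges the two states of the world, and multiplies both sides of each inequality for losses below by $e^\ell$. So we may assume $\ell\ge0$ when verifying them.

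The minimizer $\lambda=g_t'(x)$ satisfies $H'(\lambda)=-x/t$. Thus $|\lambda|\le|x|/(ht)$, and $-g_t''=1/(tH''(\lambda))$.

\paragraph{Step 2: One vote.} Let $t\ge t_0$ and $|x|\le\eps(t+1)$. Put $\mu:=\phi_t'(x)$, which is small, and use the threshold $z(\mu)$. Let $\kappa$ be the minimum of $-\phi_t''$ on $[x-b,x+b]$. Then $\kappa=\frac1{ht}-\rho_+''(x)+O(\Rem)$ and $\kappa^{3/2}=O(\Rem)$. Also,
\[
H(\mu)=H(\lambda)-\frac xt\rho_+'+\frac h2(\rho_+')^2+O(\Rem).
\]
So \eqref{one-up} and \eqref{identity} give
\[
\Gamma(z(\mu),\mu,\kappa)\le H(\lambda)-\frac\nu t-|\mu|^3-\frac{\sigma^2}8x^{-5/2}+O(\Rem).
\]
The minimizer $\lambda'$ at $(t+1,x)$ has $|\lambda'|\le|\lambda|$ and $|\lambda'-\lambda|=O(1/t)$. Hence $g_{t+1}(x)-g_t(x)\ge H(\lambda')\ge H(\lambda)-O(|\lambda|/t)$, and
\[
\phi_{t+1}(x)-\phi_t(x)\ge H(\lambda)-\frac\nu t+\frac A8t^{-5/4}-O(\Rem).
\]
The implied constants do not depend on $\eps,x_0,A,t_0$. By \eqref{young}, for large $x_0$ and $A$,
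\[
C+\log\E_0e^{s^*X+\phi_t(x+X)}\le\phi_t(x)+\Gamma(z(\mu),\mu,\kappa)\le\phi_{t+1}(x).
\]
In Case II, $\phi_t'\le\delta$ on $[x_0-b,x_0+b]$. It follows that $W_t(-u)\le e^{-s^*u-tC+\phi_t(x_0-u)}$ for $0\le u\le b$, so a step across zero only helps.

Let $\tilde P(\xi)$ be the probability proportional to $P_0(\xi)e^{s^*X+\phi_t(x+X)}$. We have shown that, for both values of $\xi$,
\begin{equation}\label{doob}
P_0(\xi)\,W_t(\ell+X)\le\tilde P(\xi)\,W_{t+1}(\ell).
\end{equation}
With our choice of constants, $\tilde P$ is uniformly close to $P^*$. So its likelier bit has probability at least $(1+\beta_2)/2$.

\paragraph{Step 3: The profile.} Voters use the thresholds of Step 2. Each chooses the orientation in which the $\tilde P$-likelier bit reduces $|c|$, and either one if $c=0$. This continues until the first state where
\[t=t_0,\qquad\text{or}\qquad|x|\ge\eps t,\qquad\text{or}\qquad|c|\ge\beta_1t.
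\]
For large $n$ this is not the initial state. Let $T$ be the number of voters then remaining. We have $|x|\le\eps(T+1)+b$ and $|c|\le\beta_1(T+1)+1$.

The last $T$ voters all use the threshold $z(\lambda)$, where $\lambda=g_T'(x)=O(\eps)$. They aim to pass the resolution iff $\ell+\sum_iX_i>0$. This test has the form $c'+\sum_i\xi_i>0$, where $c'+T$ is odd and $c'$ is within $1$ of
\[
\frac{2\ell+T(X^++X^-)}{X^+-X^-}.
\]
By \eqref{imbalance}, $|c'|\ge(d-O(\eps))T-1$. So $|c|<\min(|c'|,T)$, and Lemma \ref{relabel} implements the test exactly.

Since $\min(1,v)\le v^{s^*+\lambda}$, the loss from this state is at most $\exp\{(s^*+\lambda)\ell+T\Lambda(z(\lambda),s^*+\lambda)\}$. By \eqref{one-up} with $\kappa=0$, and since $\rho_+\ge0$, it is at most
\begin{equation}\label{closing}
e^{s^*\ell-TC+g_T(x)-T|\lambda|^3+O(1)}\le O(1)\,T^\nu e^{-T|\lambda|^3}\,W_T(\ell).
\end{equation}

\paragraph{Step 4: The total loss.} Multiply \eqref{doob} along each history, and apply \eqref{closing}. The loss of the profile is at most
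\[
O(1)\,W_n(\ell_0)\;\tilde\E\big[T^\nu e^{-T|\lambda|^3}\big].
\]
As $W_n(\ell_0)=O(n^{-\nu}e^{-nC})$, it remains to bound the expectation. Its integrand is bounded if $T=t_0$. It is also bounded if $|x|\ge\eps T$, since $|\lambda|$ is then bounded away from zero.

For the third way of stopping, choose $\gamma>0$ so small that $\cosh\gamma-\beta_2\sinh\gamma\le e^{-\gamma\beta}$. Let $c_t$ be the tally with $t$ voters remaining, and let $m_t:=\tilde\E[e^{\gamma|c_t|};\,T\le t]$. Our choice of orientation gives $m_t\le e^{-\gamma\beta}m_{t+1}+e^\gamma$. The quota is moderate, so $m_n\le e^{\gamma\beta n}$, and therefore $m_t\le e^{\gamma\beta t}+O(1)$. By Markov's inequality,
\[
\tilde P\big(T=t,\ |c_t|\ge\beta_1t\big)=O\big(e^{-\gamma(\beta_1-\beta)t}\big),
\]
which is summable against $t^\nu$. This proves the upper bounds on $\Err_{n,B}$.

For $\Eo_n$ there is no tally. We omit the third way of stopping and apply the test directly, so $d>0$ is not needed.

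Finally, consider Theorem \ref{two}(1). Of Lemma \ref{onestep}, the upper bound used only \eqref{one-up}. For any optimal pair, regular or not, Taylor's theorem in $(\mu,\kappa)$ gives \eqref{one-up} with $z(\mu):=z^*$ and $h:=\sigma^2$. Lemma \ref{balance} gives $d>0$ and $s^*\ne\frac12$. So the upper bound of Case II applies with $\alpha$ replaced by $\frac12$. \qed

\section{Proof of Theorem \ref{sincere}}\label{app-sincere}

For the first two items, the comparison function also depends on the tally. Define
\[
\Gamma(z,\mu,\kappa,p):=C+\log\E_0\exp\big((\tfrac12+\mu)X+p\xi-\tfrac12\kappa X^2\big),
\]
and put $u:=w\mu$ and $\theta:=-zf(0)/(2\bar q(1-\bar q))$. To first order, $p_1=\bar q-f(0)z$ and $p_0=1-\bar q-f(0)z$. Hence
\begin{equation}\label{bits}
X=w\xi-(1-\eta)w\theta+O(\theta^2),\qquad
\log\sqrt{P_0(\xi)P_1(\xi)}=\text{const}+\theta\xi+O(\theta^2).
\end{equation}
By the definition of $r$ we have $\Lambda_{\theta\theta}=1/r$, so
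\begin{equation}\label{expand}
\Gamma=\tfrac12(u+p)^2+\theta(\eta u+p)+\frac{\theta^2}{2r}-\tfrac12w^2\kappa+O\big(|\theta|^3+|u|^3+|p|^3+\kappa^{3/2}\big).
\end{equation}
The quadratic part is least at $\theta=-r(\eta u+p)$, where it equals
\[
G(u,p):=\tfrac12\big[(1-r\eta^2)u^2+2(1-r\eta)up-(r-1)p^2\big].
\]
Setting $p=0$ gives $\sigma^2=w^2$, $h=w^2(1-r\eta^2)$, and $2\alpha=1/(1-r\eta^2)$.

\paragraph{Item 1.} $G$ decreases with $r$, and $r\le1/\eta$. So
\[
G(u,p)\ge\tfrac12h_1\mu^2-\tfrac12h_2p^2,\qquad\text{where }h_1:=(1-\eta)w^2,\quad h_2:=\frac{1-\eta}\eta.
\]
Define $H$ and $g_t$ as in the lower bound of Appendix \ref{app-main}, with $h_1$ in place of $h$. Let $H_2(p):=\frac12h_2p^2+K|p|^3$. For large $K$ and small $\bar p>0$,
\begin{equation}\label{global2}
\Gamma\ge H(\mu)-H_2(p)+\gamma_1(|\mu|^3+|p|^3)-\tfrac12w^2\kappa-O(\kappa^{3/2})
\end{equation}
for all $z$, $|\mu|\le1$, $|p|\le\bar p$ and $\kappa\in[0,1]$. For $|\mu|\le\mu_1$, this follows from \eqref{expand} just as \eqref{one-low} and \eqref{global} followed from the expansion in Lemma \ref{onestep}. For $|\mu|>\mu_1$, the variable $p$ changes $\Gamma$ by at most $\bar p$, which the surplus in Step 1 absorbs. We may also assume $H(\frac12)+\bar p\le C$.

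Let $k_t(c):=\max_{|p|\le\bar p}\{pc-tH_2(p)\}$, with maximizer $p$. Almost everywhere, $k_t''\ge(1-O(|k_t'|))/(h_2t)$. This includes the range where $k_t''=0$, since there $|k_t'|=\bar p$. The maximizer moves by $O(1/t)$ when $c$ or $t$ changes by one. So for $|c|\le t$ and $a=\pm1$,
\begin{align*}
k_t(c+a)&\ge k_t(c)+pa+\frac1{2h_2t}-O\big(|p|/t+t^{-2}\big),\\
k_{t+1}(c)&\le k_t(c)-H_2(p)+O(|p|/t).
\end{align*}
Put $\phi_t(\ell,c):=g_t(\ell)+k_t(c)-\frac12\log t+At^{-1/4}$. Apply \eqref{global2} with $\mu=g_t'(\ell)$, with $op$ in place of $p$, and with $\kappa=\frac1{h_1t}+O(|\mu|/t+t^{-2})$. Since $w^2/h_1-1/h_2=1$, the terms of order $1/t$ cancel. For every threshold and orientation we get
\begin{multline*}
C+\log\E_0e^{X/2+\phi_t(\ell+X,\,c+o\xi)}-\phi_{t+1}(\ell,c)\\
\ge\gamma_1(|\mu|^3+|p|^3)+\frac A8t^{-5/4}-O\Big(\frac{|\mu|+|p|}t+t^{-3/2}\Big),
\end{multline*}
which is nonnegative for large $A$ and all $t\ge t_0$.

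We now prove $\log V_t(\ell,c)\ge\ell/2-tC+\phi_t(\ell,c)-A'$ for $|c|\le t+1$, by induction on $t$. At $t_0$ it holds as before. When $|c|=t+1$ the verdict is settled, so $\log V_t\ge\min(0,\ell)$. The bound holds there because $g_t(\ell)+k_t(c)\le-|\ell|/2+tH(\frac12)+\bar p(t+1)$. In all other states it follows from \eqref{bellman} and the last display.

As $k_n\ge0$, every quota has error at least of order $n^{-1/2}e^{-nC}$. Sincere voting with $|n+1-2B|\le1$ attains this order, by the proof of Proposition \ref{secret}: it is the best test for a prior in $\{0,\pm w\}$, and changing the prior changes the error by a bounded factor.

\paragraph{Item 2.} Here $r>1/\eta>1$, so $2\alpha'>\frac1{1-\eta}-\frac\eta{1-\eta}=1$. Given small $\mu$ and $p$, choose the orientation $o$ with $opu\ge0$, and the threshold $\theta=-r(\eta u+op)$. The mixed term of $G$ is then nonpositive. So, for some $K_0$,
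\begin{equation}\label{up2}
\Gamma(z,\mu,\kappa,op)\le\tfrac12h\mu^2-\tfrac12(r-1)p^2-\tfrac12w^2\kappa+K_0\big(|\mu|^3+|p|^3+\kappa^{3/2}\big).
\end{equation}
Choose $M$ large, then $\eps$ small, then $A$ and $t_0$ large. Define $g_t$ as in Appendix \ref{app-upper}, but with $K:=M/\eps$. Write $\bar\ell:=\ell/(wt)$ and $\bar c:=c/t$, and let
\[
k_t(c):=t\Big(\frac{\bar c^2}{2(r-1)}+K|\bar c|^3\Big),\qquad
\phi_t(\ell,c):=g_t(\ell)+k_t(c)-\alpha'\log t-At^{-1/4}.
\]
Suppose $\max(|\bar\ell|,|\bar c|)\le2\eps$, and put $\mu:=g_t'(\ell)$ and $p:=k_t'(c)$. Both are small, and $|\bar c|/(r-1)\le|p|\le O_M(|\bar c|)$. As $k_t(c)$ is convex in $t$,
\[
k_{t+1}(c)-k_t(c)\ge-\frac{\bar c^2}{2(r-1)}-2K|\bar c|^3\ge-\tfrac12(r-1)p^2+K|\bar c|^3.
\]
For small $\eps$ the last term is at least $(K_0+1)|p|^3$. Also,
\[
k_t(c+a)\le k_t(c)+pa+\frac1{2(r-1)t}+O\big(|p|/t+t^{-2}\big).
\]
Combine these with \eqref{up2}, and with the estimates for $g_t$ in Step 2 of Appendix \ref{app-upper}. The terms of order $1/t$ cancel by the definition of $\alpha'$, leaving
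\begin{multline}\label{super2}
C+\log\E_0e^{X/2+\phi_t(\ell+X,\,c+o\xi)}-\phi_{t+1}(\ell,c)\\
\le-|\mu|^3-|p|^3-\frac A8t^{-5/4}+O\Big(\frac{|\mu|+|p|}t+t^{-3/2}\Big)\le0.
\end{multline}

Voters play in this way until $t=t_0$ or $\max(|\bar\ell|,|\bar c|)\ge\eps$. We claim that they can then finish with loss $O(e^{\ell/2-tC+\phi_t(\ell,c)})$. At $t=t_0$ this is trivial, as the state is bounded.

Otherwise $\eps\le\max(|\bar\ell|,|\bar c|)\le2\eps$. All remaining voters vote $a=\xi$, with a common threshold chosen so that
\[
2\ell+t(X^++X^-)=c\,(X^+-X^-).
\]
By \eqref{bits} and the implicit function theorem, such a threshold exists, with $\theta=(\bar\ell-\bar c)/(1-\eta)+O(\eps^2)$. The resolution then passes iff the final log-likelihood is positive. Use $\min(1,v)\le v^{1/2+u/w}$ with $u=-(\bar\ell+\eta\theta)$. By \eqref{expand} and $1/r<\eta$, the loss is at most $e^{\ell/2-tC+tZ}$, where
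\[
Z=-\tfrac12(\bar\ell+\eta\theta)^2+\frac{\theta^2}{2r}+O(\eps^3)\le\frac{\eta\bar c^2-\bar\ell^2}{2(1-\eta)}+O(\eps^3).
\]
On the other hand,
\[
\frac{g_t(\ell)+k_t(c)}t\ge\frac{M|\bar c|^3}\eps-O\Big(\frac{\eps^2}{\sqrt M}\Big).
\]
The implied constants in these two displays do not depend on $M$ or $\eps$. If $|\bar c|\ge\eps/2$, then $M|\bar c|^3/\eps\ge M\eps^2/8$, while $Z=O(\eps^2)$. If $|\bar c|<\eps/2$, then $|\bar\ell|\ge\eps$ and $Z\le-\frac38\eps^2+O(\eps^3)$. In both cases $tZ\le g_t(\ell)+k_t(c)-\eps^2t/4\le\phi_t(\ell,c)+O(1)$, which proves the claim.

By \eqref{super2} and backward induction, the loss from the initial state is $O(e^{-nC+\phi_n(\ell_0,0)})=O(n^{-\alpha'}e^{-nC})$.

\paragraph{Item 3.} Since $R>\frac12$, all types satisfy $|y|\ge y_0$ for some $y_0>0$. The function $\Gamma(z,\mu,\kappa)$ depends on $z$ only through $(p_0,p_1)$, and smoothly so near the sincere point. At that point and $s=\frac12$, moving $P_0$-mass of type $y$ to the opposite vote raises $e^\Lambda$ at the rate $\sinh(w/2)\,|e^y-1|$. This rate is bounded away from zero. By continuity, for small $\mu$ and $\kappa$, the sincere vote minimizes $\Gamma$ among all thresholds whose $(p_0,p_1)$ is nearby. For the other thresholds $\Gamma$ exceeds a positive constant, by compactness.

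Expanding at the sincere vote, we obtain \eqref{one-low} with $h=\sigma^2$, and then \eqref{one-crude}, as in Lemma \ref{onestep}. The lower bound of Case I used nothing else. It gives $\Eo_n\ge\text{const}\cdot n^{-1/2}e^{-nC}$, and $\Eo_n\le\Es_n$ by definition. \qed

\end{document}
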